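# Withholding Privacy from Free Riders

Claude

*Autonomous unpublished manuscript*

**Abstract:** A service that sells differential privacy adds noise that protects all of its users, including those who do not pay. This work asks how much privacy can be withheld from them when the decision to pay must itself stay private, as in Krehbiel's endogenous differential privacy. For a counting query, the answer is a factor of two in privacy loss. No mechanism can withhold more, and when the population and the noise are large, nearly the whole factor can be withheld at a negligible cost in accuracy. This holds both for pure differential privacy and for an attacker's distinguishing advantage.

The factor determines what a voluntary market can achieve. Suppose that $n$ users have bounded i.i.d. valuations and Krehbiel's logarithmic utilities, and that individual bills are not public. The optimal revenue is asymptotically $\ln 4$ times the monopoly revenue for an ordinary good, and we determine the optimal welfare up to $o(n)$. Each optimum is approached by mechanisms that use no prior and are truthful, individually rational, and budget-balanced up to a subsidy independent of $n$. The welfare lost per user to free riding vanishes exactly when the mean positive valuation is at most $\ln 4$ times the smallest one.

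**Keywords:** differential privacy, data-dependent privacy, mechanism design, excludable public goods

## 1 Introduction

Consider a provider that publishes statistics about its customers and offers them privacy for a fee. The provider can honor the offer by adding noise, but the noise also covers customers who decline. If declining costs a customer nothing, few will pay. The obvious remedy is to publish the data of those who decline. Then anyone missing from the published list is known to have paid, and wanting privacy may be as revealing as the data itself.

Krehbiel [14] formalized this setting. Her *endogenous differential privacy* lets the guarantee depend on the reported preferences, and it requires the guarantee to cover those preferences along with the data. Her market treats privacy as a pure public good, with one level for everyone. This work asks whether the definition forces that treatment. How much worse can a free rider's privacy be than a paying customer's, and is the difference enough to pay for the noise?

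### 1.1 Related Works

The closest work is [14], which adapts a Groves mechanism to choose an efficient common privacy level. That mechanism is stated to be individually rational when valuations are high enough. Section 3.3 shows that this claim is mistaken, and that a common level cannot be financed voluntarily at the efficient scale when a constant share of users is indifferent. The underlying obstruction is classical [2, 11, 15]. When a public good is fully excludable, admission fees overcome it and are nearly optimal in large economies [7, 11, 20]. Our market follows that pattern, with prices estimated from the bids as in [21]. The new issue is that the designer does not control exclusion directly. What a subject receives is the mechanism's own sensitivity to that subject.

Ghosh and Roth [9] and Nissim, Vadhan and Xiao [19] prove impossibility results for buying data from subjects with sensitive, unbounded valuations. The hybrid argument of [19] passes through a privacy-sensitive type, and our factor of two comes from the same step. It is also the familiar factor between add/remove and replacement neighbors. Our contribution is that this factor can be attained without losing accuracy, and that it fixes the value of the market. Input-dependent privacy losses also appear in [22].

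Abowd et al. [1] describe privacy as only partially excludable, in a model where data rights are purchased. Chaudhuri and Courtade [4] protect heterogeneous privacy demands under add/remove neighbors, without incentives. Cyffers and Ziani [6] bound the accuracy gained from personalized budgets, and Bassily et al. [3] study coalitions whose members add their own noise. To our knowledge, no earlier work determines how much a seller can withhold while hiding who paid.

Finally, [5, 17] caution that $\epsilon$ only bounds harm from above and so may be an empty threat. We respond in two ways. Our results also hold for an average-case loss, and Appendix B obtains linear revenue from subjects whose measures of loss are unknown.

### 1.2 Overview

A subject's *row* consists of a data bit and a reported valuation. Their endogenous loss is the largest distance by which the output distribution moves when that row is replaced. If one report gives loss $\epsilon$, then all of the subject's possible rows lie in a ball of radius $\epsilon$, so every report gives loss at most $2\epsilon$.

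To attain this bound, we put the payers at the center of the ball and the free riders on its boundary. In the plane with the maximum norm, place a payer with bit 0 or 1 at $(0,0)$ or $(1,0)$. Place a free rider with bit 0 or 1 at $(0,-1)$ or $(1,1)$. A payer is within distance 1 of every point, while a free rider's two points are at distance 2. The first coordinate is always the bit, so it can be used for counting. Section 4.2 realizes this geometry with almost no extra noise.

Doubling $\epsilon$ corresponds to dividing the noise variance by four. Under logarithmic utility, avoiding this is worth about $v_i\ln4$ to subject $i$ in any large market. The efficient amount of noise costs about $\sum v_i$, which is of the same order.

**Theorem 1.1** (Informal). *Consider one counting query, logarithmic utilities, unpublished bills, and valuations drawn i.i.d. from a distribution $F$ on $[0,1]$ with mean $\mu>0$. A voluntary market with subsidy $o(n)$ has expected revenue at most $(\ln4)\,n\operatorname{Rev}(F)$, where $\operatorname{Rev}(F)$ is the best revenue from a price posted to one buyer. Its expected welfare is at most $n(\mu\ln n+w(F))+o(n)$, for the constant $w(F)$ in (2). For every $\eta\in(0,\mu)$ and all large $n$, each bound is met to within $\eta n$ by a dominant-strategy mechanism that needs only a constant subsidy and does not know $F$.*

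In particular, voluntary markets attain a $1-O(1/\ln n)$ fraction of the efficient welfare. With a common guarantee and an atom of $F$ at zero, they attain at most $1/2+o(1)$ of it (Proposition 3.4).

## 2 Preliminaries

Let $x^+=\max(0,x)$, $\phi(x)=\ln(1+x)$ and $L=\ln4$. We use two distances between distributions:

$$D_\infty(X,X')=\sup_E\left|\ln\frac{\Pr[X\in E]}{\Pr[X'\in E]}\right|,\qquad D_{\rm TV}(X,X')=\sup_E\big|\Pr[X\in E]-\Pr[X'\in E]\big|,$$

where $\ln(0/0)=0$. They correspond to the cases $(\epsilon,0)$ and $(0,\delta)$ of differential privacy. Both satisfy the triangle inequality, do not increase under post-processing, and are subadditive over independent coordinates. Also $D_{\rm TV}\le D_\infty$. If the output includes input-independent coins, $D_{\rm TV}$ is the average of the conditional distances. For finitely many coin values, $D_\infty$ is their maximum.

Throughout, $D$ is either distance, with $\kappa=2$ for $D_\infty$ and $\kappa=1/12$ for $D_{\rm TV}$. Laplace or uniform noise, respectively, of variance $q$ gives a count the loss $\sqrt{\kappa/q}$ when $q$ is large.

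Our noise scale depends on the input, so we replace Laplace noise by a heavy-tailed approximation, an idea from [12, 18]. For an integer $B\ge4$, let $N$ have density $\frac{B-1}{2B}(1+|y|/B)^{-B}$. Its mean is zero and its variance is $2B^2/((B-2)(B-3))$. Let $V$ be uniform on $[-\frac12,\frac12]$.

**Fact 2.1.** *For $y\in\mathbb R$ and $\sigma,\sigma'>0$,*

$$B\ln\Big(1+\frac{|y|}{B\sigma}\Big)\le D_\infty(\sigma N,\,y+\sigma N)\le\frac{|y|}\sigma,\qquad D_\infty(\sigma N,\sigma'N)\le B\Big|\ln\frac\sigma{\sigma'}\Big|,$$

$$D_{\rm TV}(\sigma V,\,y+\sigma V)=\min\Big(1,\frac{|y|}\sigma\Big),\qquad D_{\rm TV}(\sigma V,\sigma'V)\le\Big|\ln\frac\sigma{\sigma'}\Big|.$$

*Proof.* The log-density of $N$ is 1-Lipschitz, and comparing densities at zero gives the lower bound. The derivative of the log-density of $\sigma N$ with respect to $\ln\sigma$ lies in $[-1,B-1]$. The claims for $V$ follow by measuring the overlap of two intervals. □

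## 3 Limits of Voluntary Privacy Markets

### 3.1 A Model with Individual Guarantees

We specialize the model of [14] to counting, and we let each subject value the guarantee that the mechanism actually gives them.

---

**Model 1** Voluntary Privacy Market

1. Subject $i\in[n]$ has a verifiable bit $d_i$ and a private valuation $v_i^*\in[0,1]$. The analyst has a known cost $c>0$ per unit of mean squared error.
2. The mechanism receives $\mathbf d$ and reports $\mathbf v\in[0,1]^n$. Reporting 0 means declining to buy.
3. It privately bills each subject $p_i(\mathbf v)$.
4. It publishes $Y(\mathbf d,\mathbf v)$, which includes an estimate $R$ of $\sum d_i$ and the analyst's payment $P$.
5. Subject $i$ has utility $v_i^*\phi(\ell_i(\mathbf v))-p_i(\mathbf v)$.

---

The *loss* $\epsilon_i(\mathbf v)$ is the supremum of $D(Y(\mathbf d,\mathbf v),Y(\mathbf d',\mathbf v'))$ over all $\mathbf d$ and all $(\mathbf d',\mathbf v')$ that differ from $(\mathbf d,\mathbf v)$ only in row $i$. This is the best endogenous guarantee [14, Definition 3.6] that holds for row $i$ at $\mathbf v$. The *level*

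$$\ell_i(\mathbf v)=\min\{\kappa/\epsilon_i(\mathbf v)^2,\ n^2\}$$

expresses the loss as an equivalent noise variance. The cap keeps utilities finite and binds only for noise as large as the range of the count. As in [14], bills are not part of the public output.

The error and the welfare are

$$m(\mathbf v)=\max_{\mathbf d}\mathrm E\big(R-\textstyle\sum d_i\big)^2,\qquad W(\mathbf v)=\sum v_i\phi(\ell_i(\mathbf v))-c\,m(\mathbf v).$$

The efficient benchmark of [14] is $\max_q(\phi(q)\sum v_i-cq)$. When $\sum v_i=\mu n$ for a fixed $\mu>0$, it equals $n(\mu\ln n+\mu\ln(\mu/c)-\mu)+O(1)$.

A mechanism is *truthful* if reporting $v_i^*$ is always optimal. It is *individually rational* if doing so always gives nonnegative utility. It is *$s$-balanced* if $\sum p_i\ge\mathrm E[P]\ge c\,m-s$ on every input, where $s$ is a subsidy.

Our impossibility results need less. Let valuations be i.i.d. from $F$. A mechanism is *$F$-feasible* with subsidy $s$ if:

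- truthfulness and individual rationality hold for each type in $[0,1]$ in expectation over the other subjects, and
- $\mathrm E\sum p_i\ge c\,\mathrm E\,m-s$.

We assume that all functions are measurable and that bills are integrable.

### 3.2 Bounds on Revenue and Welfare

**Lemma 3.1** (Factor of two). *If $\mathbf v$ and $\mathbf v'$ differ only in entry $i$, then $\epsilon_i(\mathbf v')\le2\epsilon_i(\mathbf v)$. Hence $|\phi(\ell_i(\mathbf v))-\phi(\ell_i(\mathbf v'))|\le L$.*

*Proof.* The outputs on $(\mathbf d,\mathbf v')$ and on any of its row-$i$ neighbors are each within $\epsilon_i(\mathbf v)$ of $Y(\mathbf d,\mathbf v)$. By symmetry in $\mathbf v$ and $\mathbf v'$, the two levels differ by a factor of at most 4. □

The next lemma says that few subjects can have a level much above the error. Its constants are those of the known optimal noise distributions [8, 10]. We prove it in Appendix A because the losses here differ across subjects.

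**Lemma 3.2.** *For each $\eta>0$ there is a constant $C$ such that, for every mechanism and every $\mathbf v$, at most $C\sqrt{1+m(\mathbf v)}$ subjects have level at least $(1+\eta)m(\mathbf v)+C$.*

Now imagine selling the factor of two at a random price $\tau\sim\nu$, where $\nu$ is a distribution on $[0,1]$. For an independent $v\sim F$, define

$$r_F(\nu)=\mathrm E[\tau\mathbf 1\{\tau\le v\}],\qquad h_F(\nu)=\mathrm E[v\mathbf 1\{v<\tau\}],\qquad\operatorname{Rev}(F)=\sup_\nu r_F(\nu).$$

Per subject, the sale raises $Lr_F(\nu)$ and forgoes value $Lh_F(\nu)$. Spending $b$ per subject buys variance $nb/c$. For $F$ with mean $\mu>0$, we therefore define

$$\Gamma(\mu,r,h)=\max_{0<b\le Lr}\big(\mu\ln(b/c)-b\big)-Lh,\tag{1}$$

$$w(F)=\sup_\nu\Gamma\big(\mu,r_F(\nu),h_F(\nu)\big),\tag{2}$$

with $\Gamma=-\infty$ when $r=0$. The maximum in (1) is at $b=\min(\mu,Lr)$. Thus $e^\Gamma$ is continuous for $\mu>0$, and $\Gamma$ is concave in $(r,h)$, nondecreasing in $r$, and decreasing in $h$. The price $\mu/2$ gives $r_F\ge\mu^2/4$. So for fixed $c$ and $\eta>0$, $w(F)$ is bounded below uniformly over all $F$ with $\mu\ge\eta$.

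**Theorem 3.3.** *Fix $c$, a distribution $F$ with mean $\mu>0$, and a subsidy $s=o(n)$. Every $F$-feasible mechanism satisfies*

$$\mathrm E\textstyle\sum p_i\le L\,n\operatorname{Rev}(F)\qquad\text{and}\qquad\mathrm E\,W\le n\big(\mu\ln n+w(F)\big)+o(n).$$

*Proof.* Let $\Phi_i(u)$ and $\bar p_i(u)$ be the expectations of $\phi(\ell_i)$ and $p_i$ when $i$ reports $u$. By Myerson's characterization of truthfulness [16], $\Phi_i$ is nondecreasing and $\bar p_i(u)-\bar p_i(0)=\int_0^u(\Phi_i(u)-\Phi_i(y))\,dy$. Individual rationality at type 0 gives $\bar p_i(0)\le0$, so

$$\bar p_i(u)\le\int_0^u\big(\Phi_i(u)-\Phi_i(y)\big)\,dy.\tag{3}$$

By Lemma 3.1, $\Phi_i(1)-\Phi_i(0)\le L$.

For $u_0\in[0,1]$, let $\nu_i$ be the distribution on $[0,1]$ whose distribution function is the right-continuous version of $u\mapsto1-(\Phi_i(u_0)-\Phi_i(u))^+/L$. For $u\le u_0$ and $\tau\sim\nu_i$, we have

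$$\bar p_i(u)\le L\,\mathrm E[\tau\mathbf 1\{\tau\le u\}],\qquad\Phi_i(u)\le\Phi_i(u_0)-L\Pr[\tau>u].\tag{4}$$

Taking $u_0=1$ proves the revenue bound. In particular, $\mathrm E\,m=O(n)$.

For welfare, fix $\eta\in(0,1)$ and choose $u_0$ with $\Pr[v>u_0]\le\eta\le\Pr[v\ge u_0]$. For $u>u_0$, both inequalities in (4) hold after adding $L$ to their right sides. Let $\nu$ be the average of the $\nu_i$, let $\bar\Phi$ be the average of the $\Phi_i(u_0)$, and put $z=c\,\mathrm E\,m/n$. Then

$$z\le L(r_F(\nu)+\eta)+s/n,\qquad\mathrm E\,W/n\le\mu\bar\Phi-Lh_F(\nu)+L\eta-z.\tag{5}$$

It remains to bound $\bar\Phi$. Let $A=\{i:v_i\ge u_0\}$ and $\alpha=\Pr[v\ge u_0]$. With $C$ from Lemma 3.2, put $\psi=\phi(\min\{n^2,(1+\eta)m+C\})$. Monotonicity of $\Phi_i$ and that lemma give

$$\alpha n\bar\Phi\le\mathrm E\sum_{i\in A}\phi(\ell_i)\le\mathrm E\big[|A|\psi\big]+C\phi(n^2)\,\mathrm E\sqrt{1+m}\le\alpha n\,\mathrm E\psi+O(\sqrt n\ln n).$$

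The last step uses $\mathrm E\big||A|-\alpha n\big|\le\sqrt n$ and $\mathrm E\,m=O(n)$.

Set $b=z+\eta$. Jensen's inequality gives $\bar\Phi\le\ln n+\ln(b/c)+\eta+o(1)$. For large $n$, (5) gives $b\le L(r_F(\nu)+2\eta)$, and hence

$$\mathrm E\,W/n-\mu\ln n\le\Gamma\big(\mu,r_F(\nu)+2\eta,h_F(\nu)\big)+4\eta.$$

By uniform continuity of $e^\Gamma$ on compact sets, the supremum of the right side over $\nu$ tends to $w(F)$ as $\eta\to0$. □

### 3.3 Why Exclusion and a Subsidy Are Needed

Mechanism 2 of [14] has no exclusion. Suppose $n\ge2$, a subject has $v_i=0$, and the truncated valuations sum to $S\ge ec$. Substituting into its payment rule gives

$$p_i=S\ln\frac n{n-1}-\frac cn\ \ge\ \frac{S-c}n>0.$$

This subject has negative utility, contrary to Lemma C.2 of [14], whose calculation subtracts $\sum_{j\ne i}\bar v_j$ twice. The standard pivotality argument [2, 11, 15] shows that other payments cannot repair this.

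**Proposition 3.4.** *Suppose every subject values a common guarantee $\ell(\mathbf v)\le\min_i\ell_i(\mathbf v)$ in place of $\ell_i(\mathbf v)$. If $F$ has mean $\mu>0$ and an atom at zero, then an $F$-feasible mechanism with subsidy $O(\sqrt n)$ has expected revenue $O(\sqrt n\ln n)$ and expected welfare at most $(\frac12+o(1))\mu n\ln n$.*

*Proof.* Let $\alpha=\Pr[v=0]$. By (3),

$$\mathrm E\,p_i\le\mathrm E\,\Phi_i(v_i)-\Phi_i(0)\le\sqrt{\operatorname{Var}\Phi_i(v_i)/\alpha}.$$

The centered variables $\Phi_i(v_i)$ are projections of $\phi(\ell)$ onto orthogonal subspaces, so their variances sum to at most $\phi(n^2)^2$. Cauchy–Schwarz bounds revenue by $\sqrt{n/\alpha}\,\phi(n^2)$. Hence $\mathrm E\,m=O(\sqrt n\ln n)$.

By Lemma 3.2, either $\ell\le2m+C$ or $\ell\le n^2\le C^2(1+m)$. Jensen's inequality now gives $\mathrm E\,\phi(\ell)\le(\frac12+o(1))\ln n$. The welfare bound follows because $\mathrm E|\sum v_i-\mu n|\le\sqrt n$. □

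Even with exclusion, a market for pure privacy needs a subsidy to start.

**Proposition 3.5.** *For $D=D_\infty$, every individually rational, $0$-balanced mechanism publishes the exact count on every input.*

*Proof.* We show $m(\mathbf v)=0$ by induction on the number of nonzero reports. A subject with $v_i=0$ pays at most zero. If $v_i>0$, replacing $v_i$ by zero gives a profile where the count is exact, and so the loss of $i$ there is infinite. Lemma 3.1 then gives $\epsilon_i(\mathbf v)=\infty$, so this subject also pays at most zero. Thus $c\,m(\mathbf v)\le\sum p_i\le0$. □

## 4 Markets That Sell the Factor of Two

### 4.1 A Class of Mechanisms

Fix an integer $J\ge2$, and round each report down to $\hat v_i=\lfloor Jv_i\rfloor/J$. Let $\mathcal K$ be the convex set of distributions on $\{1/J,\dots,1\}$ whose $J$ atoms all have mass at least $1/J^2$.

A *pricing rule* assigns to each distribution $f$ on $\{0,1/J,\dots,1\}$ a price distribution $\nu_f\in\mathcal K$ and a budget $b_f\in[0,Lr_f(\nu_f)]$. Both must be Lipschitz functions of $f$. The mechanism also has parameters $\beta\in(0,\frac12)$ and $q_0$, and its subsidy is $s=2cq_0$.

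---

**Mechanism 2** Market with Partial Exclusion

1. $f\leftarrow$ the empirical distribution of $\hat v_1,\dots,\hat v_n$.
2. $q\leftarrow q_0+(1-2\beta)\,nb_f/c$.
3. $x_i\leftarrow\nu_f([0,\hat v_i])$ and $t_i\leftarrow2^{1-x_i}-1$ for each $i$.
4. Publish the release of Lemma 4.2 for these functions $q,t_1,\dots,t_n$. It includes $R$ and an estimate $Q$ of $q$. Pay the analyst $P\leftarrow c(1+\beta)Q-s$.
5. With $y_{i,k}=\phi(\ell_i(k/J,\mathbf v_{-i}))$, bill $p_i\leftarrow\sum_{k=1}^{J\hat v_i}\frac kJ(y_{i,k}-y_{i,k-1})$.

---

Here $x_i$ is the share of the premium that $i$ buys, and $t_i$ is the resulting exposure. Step 5 uses the exact levels produced by Step 4. This is not circular, since the public output does not depend on the bills.

**Theorem 4.1.** *For every $c$, $\beta$ and pricing rule, there is a $q_0$ such that for all large $n$, Mechanism 2 is truthful, individually rational and $s$-balanced. On every input,*

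$$m\le(1+\beta)q,\qquad\big|\phi(\ell_i)-\ln q+L(1-x_i)\big|\le\beta,\qquad\textstyle\sum p_i\ge(1-\beta)Ln\,r_f(\nu_f).$$

We construct the release in Section 4.2 and prove the theorem in Section 4.3. Section 4.4 chooses pricing rules that match Theorem 3.3.

### 4.2 Withholding Privacy without Losing Accuracy

**Lemma 4.2.** *For all $\Lambda\ge1$ and $\xi\in(0,1)$, the following holds once $q_0$ and $n$ exceed constants depending only on $\Lambda$ and $\xi$. Let $q:[0,1]^n\to[q_0,\infty)$ and $t_1,\dots,t_n:[0,1]^n\to[0,1]$ satisfy:*

1. *Changing $v_i$ changes $q$ by at most $\Lambda$, and each $t_j$ with $j\ne i$ by at most $\Lambda/n$.*
2. *$t_i(\mathbf v)=1$ whenever $v_i=0$.*

*Then there is a release containing unbiased estimates $R$ of $\sum d_i$ and $Q$ of $q$, with $\operatorname{Var}Q=O(q^{3/2})$, such that for all $\mathbf v$ and $i$,*

$$m(\mathbf v)\le(1+\xi)\,q(\mathbf v),\qquad\left|\epsilon_i(\mathbf v)\sqrt{q(\mathbf v)/\kappa}-\big(1+t_i(\mathbf v)\big)\right|\le\xi.$$

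Thus subjects with $t_i=0$ get nearly the best guarantee that Lemma 3.2 allows a large group at this accuracy. Subjects with $t_i=1$ get nearly the worst that Lemma 3.1 then allows.

*Proof.* We first choose $B$ large in terms of $\Lambda$ and $\xi$, and then $q_0$ and $n$. Put $a=\sqrt{\kappa/q}$ and $u_j=t_j(\mathbf v)(2d_j-1)$. All noise variables below are independent.

Fix an input and a row-$i$ neighbor, and mark the neighbor's quantities with primes. Let $\Delta_d=d_i'-d_i$ and $\Delta_u=u_i'-u_i$. Then $|\Delta_u|\le1+t_i(\mathbf v)$, with equality when the new row is $(1-d_i,0)$. For $j\ne i$, we have $|u_j'-u_j|\le\Lambda/n$.

Write $o(a)$ for a term whose ratio to $a$ tends to zero, uniformly over inputs, as $q_0\to\infty$ with $B$ and $\Lambda$ fixed. Since $|\ln(q'/q)|=O(1/q)=o(a)$, Fact 2.1 lets us use the unprimed noise scales on both inputs, at a cost of $o(a)$ in distance. We publish $Q=q+q^{3/4}N$, which contributes at most $\Lambda q^{-3/4}+o(a)=o(a)$.

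It therefore suffices to construct the rest of the release so that, with equal scales, the distance $\rho$ between the two outputs satisfies

$$a\big(|\Delta_u|-\xi/2\big)\le\rho\le a\big(\max\{1,|\Delta_u|\}+\xi/2\big).\tag{6}$$

Taking the supremum over neighbors then gives the claimed loss.

*Case $D_\infty$.* Partition the subjects into $B$ fixed blocks, each of size at most $2n/B$. With probability $1-B^{-3}$, publish $R=\sum d_j+N/a$. Otherwise, choose a block $I$ uniformly and publish

$$I,\qquad R=\sum d_j+BN/a,\qquad Z=\sum_{j\in I}u_j+N'/a,$$

where $N'$ is another copy of $N$. The mean squared error is at most $q(1+1/B)B^2/((B-2)(B-3))$, which is at most $(1+\xi)q$ for large $B$.

The branch is public, so $\rho$ is the largest distance in any branch. The first branch has distance at most $a$. In the branch for $I$, the coordinate $R$ contributes at most $a/B$, and the center of $Z$ moves by $\Delta_u\mathbf 1\{i\in I\}$ up to an error of $2\Lambda/B$. Fact 2.1 gives

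$$a\big(|\Delta_u|-2\Lambda/B\big)-o(a)\le\rho\le a\max\big\{1,\ |\Delta_u|+(1+2\Lambda)/B\big\}.$$

This implies (6).

*Case $D_{\rm TV}$.* Exposure on a rare event would now have little effect, so we use a different construction. Let $\zeta$ be a triangle wave with period $4B$, slopes $\pm1$, and range $[-B,B]$. Publish independent uniform signs $\chi_1,\dots,\chi_n$, a uniform phase $U\in[0,4B)$, and

$$R=\sum d_j+\zeta(U+T)+V/a,\qquad\text{where }T=\sum\chi_ju_j.$$

Given the signs, $U+T$ is uniform modulo $4B$. Hence $\zeta(U+T)$ is uniform on $[-B,B]$, so $R$ is unbiased and $m=q+B^2/3\le(1+\xi)q$.

Given the public coins, the center of $R$ moves by

$$H=\Delta_d+\zeta(U+T')-\zeta(U+T).$$

Since $|H|\le3+\Lambda\le1/a$, Fact 2.1 gives $\rho=a\,\mathrm E|H|$. The other subjects contribute $\sum_{j\ne i}\chi_j(u_j'-u_j)$ to $T'-T$, and this sum has expected absolute value at most $\Lambda/\sqrt n$. As $\zeta$ is 1-Lipschitz, replacing $T'$ by $T+\chi_i\Delta_u$ changes $\mathrm E|H|$ by at most that amount.

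After this replacement, the two arguments of $\zeta$ are at most 2 apart and $|H|\le3$. A corner of $\zeta$ lies between them with probability at most $1/B$. Otherwise the slope between them is equally likely to be $+1$ or $-1$, and the conditional mean of $|H|$ is

$$\tfrac12\big(|\Delta_d+\Delta_u|+|\Delta_d-\Delta_u|\big)=\max\{|\Delta_d|,|\Delta_u|\}.$$

So $\rho/a$ is within $3/B+\Lambda/\sqrt n$ of this maximum, which implies (6). □

The exposure concerns the data itself. When $t_i=1$, flipping only $d_i$ gives $|\Delta_u|=2$. Under $D_\infty$, the extra exposure occurs with a small probability that does not depend on $n$. Under $D_{\rm TV}$, an attacker's overall advantage nearly doubles, at the price of a constant added to the variance.

### 4.3 Incentives and Budget

*Proof of Theorem 4.1.* One report changes $f$ by at most $2/n$ in $\ell_1$ norm. Since the pricing rule is Lipschitz, the first condition of Lemma 4.2 holds with some $\Lambda$ independent of $n$ and $q_0$. The second holds because $\nu_f$ has no mass at zero.

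Let $\theta=\beta/(6J^2)$. We have $(1+t_i)^2=4^{1-x_i}$, and $q=O(n)$, so the cap on levels is inactive for large $n$. For sufficiently small $\xi\le\beta$ and large $q_0$, Lemma 4.2 therefore gives $m\le(1+\beta)q$ and

$$|\phi(\ell_i)-\ln q+L(1-x_i)|\le\theta$$

at every profile.

Fix a profile, with its $q$ and $f$. A change in one report moves $\ln q$ by at most $\Lambda/q_0$ and moves the distribution function of $\nu_f$ by $O(1/n)$. For large $q_0$ and $n$, each $y_{i,k}$ is thus within $3\theta$ of $\ln q-L(1-\nu_f([0,k/J]))$. Consequently,

$$y_{i,k}-y_{i,k-1}\ge L\nu_f(\{k/J\})-6\theta\ge(1-\beta)L\nu_f(\{k/J\})>0.\tag{7}$$

The outcome depends on a report only through its rounded value. A subject who reports $K/J$ has utility

$$v_i^*y_{i,0}+\sum_{k=1}^K(v_i^*-k/J)(y_{i,k}-y_{i,k-1}).$$

By (7), this is maximized at $K=\lfloor Jv_i^*\rfloor$. The mechanism is therefore truthful, and each subject does at least as well as by declining, which gives $v_i^*y_{i,0}\ge0$.

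Summing (7) over the bills gives $\sum p_i\ge(1-\beta)Ln\,r_f(\nu_f)\ge(1-\beta)nb_f$. Finally,

$$c\,m-s\le\mathrm E\,P=c(1+\beta)q-2cq_0\le(1+\beta)(1-2\beta)nb_f\le\textstyle\sum p_i.\qquad\square$$

### 4.4 Choosing the Pricing Rule

Let $F_{\mathbf v}$ be the empirical distribution of the unrounded valuations.

**Theorem 4.3.** *Fix $c>0$ and $\eta\in(0,1)$. For each guarantee below, there is an instance of Mechanism 2, with parameters depending only on $c$ and $\eta$, that satisfies it and Theorem 4.1 for all large $n$.*

*(a) At every profile, $\sum p_i\ge n(L\operatorname{Rev}(F_{\mathbf v})-\eta)$.*

*(b) At every profile with $\sum v_i\ge\eta n$, we have $W(\mathbf v)\ge(\sum v_i)\ln n+n(w(F_{\mathbf v})-\eta)$.*

*For i.i.d. valuations from any $F$ with mean $\mu>\eta$, these instances meet the respective bounds of Theorem 3.3 to within $\eta n+o(n)$.*

The proof, in Appendix A, rounds an optimal price distribution and makes it a Lipschitz function of the bids. Since $\eta$ is arbitrary, both bounds of Theorem 3.3 are asymptotically tight. We can now say when free riding stops mattering.

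**Corollary 4.4.** *Let $F$ have mean $\mu>0$, and let $v_{\min}$ be the essential infimum of $v\sim F$ conditioned on $v>0$. Then $w(F)$ equals the efficient value $\mu\ln(\mu/c)-\mu$ if and only if*

$$\mathrm E[v\mid v>0]\le(\ln4)\,v_{\min}.$$

*Proof.* If the inequality holds, the price $v_{\min}$ has $h_F=0$ and $Lr_F=Lv_{\min}\Pr[v>0]\ge\mu$, so it attains the efficient value.

Conversely, approaching that value requires a sequence $\nu_k$ with $h_F(\nu_k)\to0$ and $\liminf Lr_F(\nu_k)\ge\mu$. For any $u>v_{\min}$,

$$h_F(\nu_k)\ge\nu_k((u,1])\,\mathrm E[v\mathbf 1\{v\le u\}],$$

and the last factor is positive. Hence $\nu_k((u,1])\to0$, and $\limsup r_F(\nu_k)\le u\Pr[v>0]$. Now let $u\downarrow v_{\min}$. □

For example, suppose a fixed fraction of subjects share one positive valuation and the rest are indifferent. The market then loses only $o(n)$ welfare, where a common guarantee loses about half. For uniform valuations, $r_F$ is concave and $h_F$ is convex in the price, so a single price is optimal in (2). It is about $0.30$, and it finances about 58% of the efficient noise variance.

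## 5 Open Questions

Both of our distances allow two points to have several midpoints. Hellinger distance does not, because it comes from a Hilbert space. There, an exact factor of two between a free rider's two rows forces a payer's two rows to give the same output. We expect a real tradeoff between accuracy and exclusion for such measures, and it would be interesting to find the constant that replaces $\ln4$.

The bills in Mechanism 2 do not depend on the data bits, but they do depend on other subjects' reports. We do not know whether $w(F)$ can be attained with exact truthfulness when each subject must also be protected from everyone else's bills. Other utility functions and releases of many statistics are also left open.

## A Deferred Proofs

*Proof of Lemma 3.2.* Let $G(y)=e^{-y}$ for $D_\infty$ and $G(y)=(1-2y)^+$ for $D_{\rm TV}$. In both cases, $\int_0^\infty2yG(y)\,dy=\kappa$.

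Suppose $k\ge1$ subjects have loss at most $\epsilon$ at $\mathbf v$. For $0\le j\le k$, let $R_j$ be the estimate when the first $j$ of them have bit 1 and all other bits are 0. For integers $t\ge1$ and $t\le j\le k-t$, the triangle inequality puts both $R_{j+t}$ and $R_{j-t}$ within distance $t\epsilon$ of $R_j$. Since $\Pr[R_j\le j]+\Pr[R_j>j]=1$,

$$\Pr[R_{j+t}\le j]+\Pr[R_{j-t}>j]\ge G(t\epsilon).$$

The first event is an underestimate by at least $t$, and the second is an overestimate by more than $t$. Summing over $j$ gives

$$\frac1{k+1}\sum_{j=0}^k\Pr[|R_j-j|\ge t]\ge\Big(1-\frac{2t}{k+1}\Big)^+G(t\epsilon).$$

Use $\mathrm EX^2=\int_0^\infty2u\Pr[|X|\ge u]\,du$, apply this bound with $t=\lceil u\rceil\le u+1$, and substitute $y=u\epsilon$. We obtain

$$\epsilon^2m\ge\int_0^\infty2y\Big(1-\frac{2(y+\epsilon)}{k\epsilon}\Big)^+G(y+\epsilon)\,dy.$$

By dominated convergence, the right side tends to $\kappa$ as $\epsilon\to0$ and $k\epsilon\to\infty$. So there is a $C_0$ such that $(1+\eta)m>\kappa/\epsilon^2$ whenever $\epsilon\le1/C_0$ and $k\ge C_0/\epsilon$.

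Take $\ell=(1+\eta)m+\kappa C_0^2$ and $\epsilon=\sqrt{\kappa/\ell}$. Then fewer than $C_0\sqrt{\ell/\kappa}$ subjects can have level at least $\ell$, which proves the lemma. □

*Proof of Theorem 4.3.* We begin with two observations.

*Rounding.* Let $f$ be the rounded version of a distribution $F$. For any $\nu$, there is a $\nu'\in\mathcal K$ with

$$r_f(\nu')\ge r_F(\nu)-2/J,\qquad h_f(\nu')\le h_F(\nu)+1/J.\tag{8}$$

To see this, replace each price $\tau$ by $\max\{1/J,\lfloor J\tau\rfloor/J\}$. Measured against $f$, this loses at most $1/J$ in $r$ and does not increase $h$. Then mix in the uniform distribution on $\{1/J,\dots,1\}$ with weight $1/J$.

*Selection.* Let $\Psi(\nu,f)$ be continuous and have convex superlevel sets in $\nu\in\mathcal K$. For any $\gamma>0$, there is a Lipschitz map $f\mapsto\nu_f$ with $\Psi(\nu_f,f)\ge\max_\nu\Psi(\nu,f)-\gamma$.

Indeed, choose $\delta$ so that moving $f$ by at most $\delta$ changes $\Psi$ by at most $\gamma/2$. Take a finite $(\delta/2)$-net of points $f^k$, with maximizers $\nu^k$. Let $\nu_f$ be the average of the $\nu^k$ with weights proportional to $(\delta-\|f-f^k\|_1)^+$. These weights sum to at least $\delta/2$, so the map is Lipschitz. Every $\nu^k$ with positive weight is $\gamma$-optimal at $f$, so their average is too.

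For (a), select with $\Psi=r_f(\nu)$ and put $b_f=Lr_f(\nu_f)$. By Theorem 4.1 and (8), revenue is at least $(1-\beta)Ln(\operatorname{Rev}(F_{\mathbf v})-2/J-\gamma)$. Now take $\beta$, $\gamma$ and $1/J$ small.

For (b), let $\mu_f$ be the larger of $\eta$ and the mean of $f$. Select with

$$\Psi(\nu,f)=\exp\Gamma\big(\mu_f,r_f(\nu),h_f(\nu)\big),$$

and put $b_f=\min\{\mu_f,Lr_f(\nu_f)\}$. This is a pricing rule.

Consider a profile with mean $\bar v\ge\eta$, so that $|\mu_f-\bar v|\le1/J$. In the next two displays, $o(1)$ tends to zero as $\beta,\gamma,1/J\to0$, uniformly over such profiles. By (8) and uniform continuity of $e^\Gamma$ on $[\eta,1]\times[0,1]^2$, we have $\Psi(\nu_f,f)\ge e^{w(F_{\mathbf v})}-o(1)$. Since $w(F_{\mathbf v})$ is uniformly bounded below, we may take logarithms:

$$\mu_f\ln(b_f/c)-b_f-Lh_f(\nu_f)\ge w(F_{\mathbf v})-o(1).$$

In particular, $b_f$ is bounded away from zero.

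Next, $\sum v_i(1-x_i)\le n(h_f(\nu_f)+1/J)$ and $c\,m\le nb_f+s$. Theorem 4.1 therefore gives

$$\begin{aligned}\frac Wn-\bar v\ln n&\ge\bar v\ln\frac{(1-2\beta)b_f}c-\beta-L\Big(h_f(\nu_f)+\frac1J\Big)-b_f-\frac sn\\&\ge w(F_{\mathbf v})-o(1)-\frac sn.\end{aligned}$$

Fix the parameters so that this $o(1)$ is at most $\eta/2$, and then take $n\ge2s/\eta$. This proves (b).

Finally, let the valuations be i.i.d. from $F$ with $\mu>\eta$. For each fixed $\nu$, the quantities $\bar v$, $r_{F_{\mathbf v}}(\nu)$ and $h_{F_{\mathbf v}}(\nu)$ converge in probability to their values under $F$. The event $\bar v<\eta$ has exponentially small probability, and $W\ge-c\,m\ge-O(n)$ always. Outside that event, $w(F_{\mathbf v})$ is bounded below. Taking expectations in (a) and (b), and then the supremum over $\nu$, proves the last claim. □

## B Unknown Measures of Privacy Loss

Linear revenue does not depend on a particular distance. Let ${\rm RR}_\epsilon$ be the pair of output distributions of binary randomized response with parameter $\epsilon$. Call a function $\lambda$ on pairs of distributions a *loss measure* if it does not increase under randomized post-processing and $\lambda({\rm RR}_\epsilon)=\epsilon$ for all $\epsilon\ge0$. The second condition fixes its units.

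Suppose each subject computes $\epsilon_i$ using a personal loss measure in place of $D$, with $\kappa=2$. The mechanism does not know these measures.

**Proposition B.1.** *Fix $c$ and $\tau\in(0,1]$. For all large $n$, there is a mechanism in which each subject either joins for the flat fee $\tau\ln2$ or declines, with the following properties. Joining is a dominant strategy for every subject with $v_i^*\ge\tau$, whatever their loss measure. The mechanism is $s$-balanced for a constant $s$. If $k$ subjects join, every subject has level $\Omega(1+k)$.*

*Proof.* Take $B=10$, $q=q_0+k\tau\ln2/(400c)$ and $a=q^{-1/2}$. Publish $Q$ as in Lemma 4.2, together with

$$R=\sum d_j+10N/a,\qquad Z=\sum_{j\text{ declines}}(2d_j-1)+N'/a.$$

Then $m\le400q$. The payment $P=400c(Q-q_0)$ has expectation equal to the fees collected, so $s=400cq_0$ suffices.

Changing a joiner's row moves the centers of $R$ and $Z$ by at most 1 each. As in Lemma 4.2, the outputs are then within $D_\infty$ distance $1.1a+o(a)$. Any pair at $D_\infty$ distance at most $\epsilon$ is a post-processing of ${\rm RR}_\epsilon$ [13]. So a joiner's loss is at most $1.1a+o(a)$ under every loss measure. Likewise, every subject's loss is at most $2.1a+o(a)$, which gives the bound on levels.

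Flipping a decliner's bit moves the center of $Z$ by 2 and leaves its scale unchanged. Comparing $Z$ with the midpoint of the two centers recovers the bit with probability $\frac12+\Pr[0<N<a]=\frac12+0.45a+o(a)$, for either value of the bit. This test produces ${\rm RR}_\epsilon$ with $\epsilon=1.8a+o(a)$. So a decliner's loss is at least that large under every loss measure.

One subject's decision changes $a$ by only $o(a)$, and $(1.8/1.1)^2>2$. For large $q_0$ and $n$, joining therefore raises $\phi(\ell_i)$ by more than $\ln2$, whatever the others do. This is worth more than the fee to any subject with $v_i^*\ge\tau$. □
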